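# The Worst-Case Price of Local Search in Multistart-Annealing with Non-Uniform Proposals

Claude

*Autonomous unpublished manuscript*

## Abstract

Piccioni proved that local searches between the jumps of simulated annealing never worsen the current value of the objective, provided the jumps are proposed uniformly. We determine how much of this survives for a continuous, positive, symmetric proposal density on a compact connected domain of dimension $d\ge2$. At equilibrium, gradient descent between jumps can raise a failure probability $p$ to a power $p^\gamma$. We characterize the worst exponent over all objectives, temperatures and tolerances. It equals one only for the uniform proposal. For state-dependent mixtures of $N$ fixed densities with positive weights it is at least $1/(2N-1)$, and this is sharp. For Gaussian proposals of width $\sigma\le 1$ on the torus it has exact order $\sigma^d$. We also prove a finite-time comparison with the uniform algorithm for every temperature schedule.

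**Key Words:** Simulated Annealing, Local Search, Comparison Inequalities, Global Optimization.

## 1 Introduction

Simulated annealing has often been combined with local descent, for instance by Lucidi and Piccioni [1], Martin and Otto [2] and Wales and Doye [3]. Combinations of descent with the Langevin diffusion have been analyzed by Dong and Tong [4] and Kontoyiannis and Meyn [5]. For one algorithm, the combination is known to be harmless on every objective. Piccioni [6, Theorem 3] considered uniformly proposed jumps, and showed that descending between them gives, path by path, a value no larger than that of plain annealing. His convergence theorem for plain annealing does not depend on uniformity: Bélisle [7] proved convergence for proposal densities bounded away from zero. Here we ask how far the comparison theorem can be extended.

We first describe the algorithm. Let $K$ be either the torus $\Re^d/\mathbb Z^d$ or a compact subset of $\Re^d$ with dense, connected interior and Lebesgue measure $m(K)=1$. We assume $d\ge2$. Let $V$ be continuous on $K$, with minimum zero. A *proposal* is a continuous, positive, symmetric function $q$ on $K\times K$ with $\int q(x,y)\,dy=1$. We write

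$$c=\min q,\qquad C=\max q,\qquad \theta=c/C.$$

A *local search* is a measurable semiflow $\phi(t;x)$ on $K$, continuous in $t$, along which $V$ does not increase. The main example is the flow of $-\nabla V$.

Given a measurable schedule $T:[0,\infty)\to[0,\infty)$, the process $(\bar X_t)$ follows $\phi$ between the points of a Poisson process of rate one. At such a point $t$, if the state is $x$, a candidate $y$ is drawn from $q(x,\cdot)$ and accepted with probability

$$e^{-[V(y)-V(x)]^+/T(t)}. \tag{1}$$

At temperature zero this means that $y$ is accepted if and only if $V(y)\le V(x)$. The algorithm of [6] is the case $q\equiv1$.

Suppose that $T\equiv\tau>0$. Accepted jumps then have intensity at least $\lambda\,dy$, where $\lambda=ce^{-\max V/\tau}$. By Doeblin's argument, the law of $\bar X_t$ converges in total variation to a unique invariant law $\mu$. Without local search this law is, for every proposal, the Boltzmann distribution

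$$\pi(dx)=\alpha^{-1}e^{-V(x)/\tau}dx,\qquad \alpha=\int_Ke^{-V(x)/\tau}dx. \tag{2}$$

Call $\gamma\in[0,1]$ *admissible* for $q$ if there is a finite $B=B(q,\gamma)$ such that

$$\mu(V>\delta)\le B\,\pi(V>\delta)^\gamma \tag{3}$$

for all $V$, all local searches and all $\tau,\delta>0$. Let $\gamma^*(q)$ be the supremum of the admissible exponents. Piccioni's theorem gives $\gamma=B=1$ for the uniform proposal. We prove the following.

- Every proposal satisfies $\theta\le\gamma^*(q)\le1-(1-\theta)/48$. Thus every non-uniform proposal loses a power, and not merely a constant factor.
- Among mixtures of $N$ fixed densities with positive state-dependent weights, the infimum of $\gamma^*$ is exactly $1/(2N-1)$.
- For Gaussian proposals of width $\sigma\le1$ on the torus, $\gamma^*$ lies between two multiples of $\sigma^d$, with constants depending only on $d$.

The guarantees hold for every local search. The counterexamples use only smooth functions and their gradient flows.

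The monotonicity behind the uniform case is familiar for the independence sampler (Corcoran and Tweedie [8]). The general idea that transition rates influence a steady state once detailed balance is broken goes back to Landauer [9]. Perturbation bounds for invariant laws quantify such effects, but they involve the number of states (O'Cinneide [10]), hitting probabilities (Thiede et al. [11]) or a rate of mixing (Rudolf and Schweizer [12]). They do not give estimates like (3), which are uniform in $V$ and $\tau$. We know of no earlier determination of $\gamma^*$ outside the uniform case.

## 2 Comparison with the Uniform Algorithm

Let $\nu_s$ be the law of $\bar X_s$, and put $\bar G(s,v)=\nu_s(V>v)$ for real $v$. The local search cannot cross a level upwards. Counting the jumps across the level $v$ and taking expectations, we obtain for $r<t$

$$\begin{aligned}\bar G(t,v)-\bar G(r,v)\le\int_r^t\Big[&\iint_{V(x)\le v<V(y)}q(x,y)\,e^{-[V(y)-V(x)]/T(s)}\,\nu_s(dx)\,dy\\&-\iint_{V(y)\le v<V(x)}q(x,y)\,\nu_s(dx)\,dy\Big]ds.\end{aligned} \tag{4}$$

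Equality holds when there is no local search. This gives a substitute, in distribution, for the pathwise comparison of [6].

**THEOREM 1.** Let $(X_t)$ be the annealing process without local search whose candidates are uniform and are drawn at rate $C$. Give it the same schedule and initial law as $(\bar X_t)$. Then for all $t\ge0$ and $\delta>0$

$$P(V(\bar X_t)>\delta)\le P(V(X_t)>\delta)^\theta. \tag{5}$$

*Proof.* Put $F(v)=m(V\le v)$ and

$$z_s(v)=\int_{V>v}e^{-[V(y)-v]/T(s)}dy\in[0,1],\qquad (D_sf)(v)=\int_0^\infty e^{-a}[f(v-aT(s))-f(v)]\,da,$$

with $z_s=0$ if $T(s)=0$. When $T(s)>0$, Fubini's theorem gives

$$\int_{V\le v}e^{-[v-V(x)]/T(s)}\nu_s(dx)=(D_s\bar G(s,\cdot))(v).$$

Hence (4) implies

$$\bar G(t,v)-\bar G(r,v)\le\int_r^t[Cz_sD_s\bar G-cF\bar G](s,v)\,ds. \tag{6}$$

Likewise $G(t,v)=P(V(X_t)>v)$ is Lipschitz in $t$, and $\partial_tG=Cz_tD_tG-CFG$ for almost every $t$.

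Fix $\epsilon>0$ and let $H=(G+\epsilon)^\theta$. Concavity gives $\theta(G+\epsilon)^{\theta-1}D_tG\ge D_tH$. Since $\theta C=c$, it follows that

$$\partial_tH\ge Cz_tD_tH-cFH. \tag{7}$$

Therefore $E=\bar G-H$ also satisfies (6), and $E(0,\cdot)\le0$.

Let $S(t)=\sup_vE(t,v)^+$. This function is bounded, and it is measurable by right continuity in $v$. Suppose $E(t,v)>0$, and let $r$ be the supremum of the earlier times at which $E(\cdot,v)\le0$. Apply (6) to $E$, starting from a sequence of such times tending to $r$. On $(r,t]$ we have $E(s,v)>0$, so the integrand there is at most $CS(s)$. Thus $S(t)\le C\int_0^tS(s)\,ds$, and $S=0$ by Gronwall's inequality. Now let $\epsilon\to0$. □

Taking a constant temperature and letting $t\to\infty$ gives

$$\mu(V>\delta)\le\pi(V>\delta)^\theta. \tag{8}$$

Theorem 3 will show that no better bound in terms of $\theta$ exists. For a particular proposal, however, (8) may be very poor. For narrow Gaussians $\theta$ is exponentially small in $\sigma^{-2}$, whereas the true exponent has order $\sigma^d$. To see this we must keep track of the position of the process as well as its value.

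## 3 Equilibrium Analysis and Staircases

For finite measures $M,W$ on $K$, write $|M|=M(K)$ and $q(M,W)=\iint q(x,y)M(dx)W(dy)$. A point in place of a measure stands for the unit mass at that point.

Fix $V,\phi,\tau,\delta$. For $0\le t\le\delta$ define

$$M_t(dx)=e^{-[\delta-t-V(x)]^+/\tau}\mu(dx),\qquad W_t(dy)=e^{-[\delta-t-V(y)]^+/\tau}\pi(dy). \tag{9}$$

Here $t$ parametrizes levels rather than time. Both families increase, ending at $M_\delta=\mu$ and $W_\delta=\pi$. Let the superscripts $-$ and $+$ denote restriction to $\{V\le\delta-t\}$ and to its complement. Then $M_t=M_0+\int_0^tM'_s\,ds$ with $M_t'=M_t^-/\tau$, and similarly for $W_t$.

Apply (4) to the stationary process, with $v=\delta-t$. The two double integrals equal $\alpha e^{v/\tau}q(M_t^-,W_t^+)$ and $\alpha e^{v/\tau}q(M_t^+,W_t^-)$, respectively. Hence

$$q(M_t^+,W_t^-)\le q(M_t^-,W_t^+). \tag{10}$$

Adding $q(M_t^-,W_t^-)$ to both sides and dividing by $\tau$ gives

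$$q(M_t,W_t')\le q(M_t',W_t). \tag{11}$$

The objective, the temperature and the local search no longer appear explicitly in this inequality.

To return to failure probabilities, add $q(M_0^+,W_0^+)$ to both sides of (10) at $t=0$. This yields $c\,\mu(V>\delta)|W_0|\le C|M_0|\,\pi(V>\delta)$. Since $\pi(V>\delta)\le|W_0|$, for every $\gamma\in[0,1]$

$$\mu(V>\delta)\le\frac{|M_0|}{\theta\,|W_0|^\gamma}\,\pi(V>\delta)^\gamma. \tag{12}$$

It turns out that (11) captures the whole problem. Its discrete version is as follows. A *staircase* for $q$ consists of points $x_k,y_k\in K$ and numbers $u_k,w_k>0$, for $0\le k\le n$ with $n\ge1$, such that

$$w_k\sum_{i<k}u_i\,q(x_i,y_k)\le u_k\sum_{i<k}w_i\,q(x_k,y_i),\qquad 1\le k\le n. \tag{13}$$

We associate with it the numbers

$$\bar p=u_0\Big/\sum_ku_k,\qquad p=w_0\Big/\sum_kw_k.$$

One should picture $n+1$ nearly flat wells, each lower and much smaller than the preceding one. Well $k$ has Boltzmann weight $w_k$. Almost all its volume is near $y_k$, but its bottom is at $x_k$. The process therefore enters it near $y_k$ and, after descending, leaves it from near $x_k$.

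**THEOREM 2.** For a proposal $q$ and $\gamma\in[0,1]$, the following are equivalent:

a) $\gamma$ is admissible;

b) (3) holds with one constant $B$ for all $\tau,\delta>0$ and all $C^\infty$ objectives constant near the boundary of $K$, the local search being the flow of $-\nabla V$;

c) $\bar p/p^\gamma$ is bounded over all staircases for $q$.

Moreover, for every staircase and every $\epsilon>0$ there are $V,\tau,\delta$ as in b) with

$$\mu(V>\delta)\ge\bar p-\epsilon,\qquad |\pi(V>\delta)-p|\le\epsilon. \tag{14}$$

*Proof.* Clearly a) implies b), and (14) shows that b) implies c). We first prove (14), and then that c) implies a).

*Construction of the wells.* Keep $u_0$ and redefine $u_1,\dots,u_n$ by equality in (13). By induction none of them increases, so $\bar p$ does not decrease. The new numbers depend continuously on the points. We may therefore assume that equality holds and that the $2n+2$ points are distinct and interior.

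Choose $n+1$ disjoint segments in a small interior ball. The diffeomorphisms of a connected manifold of dimension at least two act transitively on ordered finite sets of any given size [13]. So some diffeomorphism of the interior of $K$ sends the ends of the $k$-th segment to $x_k$ and $y_k$, for every $k$.

For small $r>0$, take the ball of radius $r^{k+1}$ about the preimage of $y_k$. Enlarge it to a smooth star-shaped open set containing the $k$-th segment, by adding a thin spike whose volume is at most $r$ times that of the ball. Let $U_k$ be the image of this set, and put $m_k=m(U_k)$. The $U_k$ have disjoint closures in the interior of $K$. There are diffeomorphisms $\Phi_k$ from $\overline U_k$ onto the closed unit ball with $\Phi_k(x_k)=0$. As $r\to0$, we have $m_{k+1}/m_k\to0$, and the uniform law on $U_k$ tends to the unit mass at $y_k$.

*Construction of the objective.* Take $\tau=1$ and

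$$v_k=\log(m_k/w_k)-\log(m_n/w_n),\qquad \delta=(v_0+v_1)/2.$$

For small $r$ we have $v_0>v_1>\dots>v_n=0$, and $m_ke^{-v_k}$ is proportional to $w_k$.

For large $h$, choose a smooth $\psi_h:[0,\infty)\to[0,1]$ such that $\psi_h(0)=0$, $\psi_h'>0$ on $[0,1)$, $\psi_h=1$ on $[1,\infty)$ and $\psi_h\le h^{-2}$ on $[0,1-1/h]$. Put

$$V_h=v_k+(h-v_k)\,\psi_h(|\Phi_k|^2)\ \text{ on }U_k,\qquad V_h=h\ \text{ outside }U=\bigcup_kU_k.$$

This function is smooth and has minimum zero. Its gradient flow fixes the points outside $U$. Every trajectory starting in $U_k$ stays in a compact subset of $U_k$ and converges to $x_k$, the only critical point there. As $h\to\infty$, $V_h\to v_k$ pointwise on $U_k$. By dominated convergence, $\pi(V_h>\delta)\to p$.

*The invariant law.* Let $\phi$ be the flow of $-\nabla V_h$, and let $\mu_s$ be the invariant law when this flow is run at speed $s$. In the stationary process, consider the time $a$ elapsed since the last accepted jump and the landing point $y$ of that jump. Their joint density is at most $Ce^{-\lambda a}$, where $\lambda=ce^{-h}$. Indeed, jumps into $dy$ have intensity at most $C\,dy$, and the total jump rate is always at least $\lambda$. For any neighborhood $O$ of $x_k$ it follows that

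$$\mu_s(U_k\setminus O)\le C\int_0^\infty\!\!\int_{U_k}e^{-\lambda a}\,1_{\{\phi(sa;y)\notin O\}}\,dy\,da\longrightarrow0\qquad(s\to\infty).$$

The flow neither enters nor leaves a well. Hence the stationary rates of jumps into and out of any union of wells are equal.

Let $s\to\infty$ and then $h\to\infty$, along subsequences on which each $\mu_s(U_k)$ converges, with final limit $\mu_k$. The rate of jumps out of $U$ has upper limit at most $e^{-(h-v_0)}$ as $s\to\infty$. It equals the rate of jumps into $U$, which is at least $c\,m(U)\mu_s(K\setminus U)$. Both rates therefore vanish in the iterated limit, and $\sum_k\mu_k=1$.

The rate of jumps from $U_i$ to $U_j$ tends to $\mu_im_jq_{ij}e^{-[v_j-v_i]^+}$, where $q_{ij}$ is the average of $q(x_i,\cdot)$ over $U_j$. Since $m_ie^{-(v_i-v_j)}=m_jw_i/w_j$, the balance for $\bigcup_{j\ge k}U_j$ becomes

$$\sum_{j\ge k}m_j\sum_{i<k}\mu_i\,q_{ij}=\sum_{j\ge k}m_j\frac{\mu_j}{w_j}\sum_{i<k}w_i\,q_{ji}. \tag{15}$$

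Divide by $m_k$ and let $r\to0$. Only the terms $j=k$ survive. Thus every limit point of $(\mu_k)$ is a probability vector satisfying (13) with equality. It is proportional to $(u_k)$, so $\mu_0\to\bar p$.

Since $V_h>\delta$ on $U_0$, suitable successive choices of $r$, $h$ and $s$ give (14) for the flow of $-s\nabla V_h$. Finally, replace $(V_h,1,\delta)$ by $(sV_h,s,s\delta)$. The process and both probabilities are unchanged, and the local search is now the gradient flow itself.

*Proof that c) implies a).* Suppose $\bar p\le B'p^\gamma$ for every staircase. Fix $V,\phi,\tau,\delta$ and consider (9). For $t<\delta$ we have $W_t'\ne0$, so $q(M_t',W_t)>0$ by (11). Define a measure on $[0,\delta)\times K\times K$ by

$$\Gamma(dt,dx,dy)=\frac{q(x,W_t)M'_t(dx)\;q(M_t,y)W'_t(dy)}{q(M'_t,W_t)}\,dt.$$

Its $(t,y)$-marginal is $q(M_t,y)W'_t(dy)\,dt$. By (11), its $(t,x)$-marginal is at most $q(x,W_t)M'_t(dx)\,dt$. Its $t$-marginal has density at most $C/\tau$.

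Partition $[0,\delta)$ into finitely many intervals and $K$ into finitely many Borel sets, all of diameter at most $\epsilon$. List the product cells of positive mass in the order of their $t$-intervals, and call their masses $\Gamma_1,\dots,\Gamma_n$. Pick $(t_k,x_k,y_k)$ in the $k$-th cell and put

$$u_k=\Gamma_k/q(x_k,W_{t_k}),\qquad w_k=\Gamma_k/q(M_{t_k},y_k).$$

The union of the cells preceding the $k$-th differs from $\{t<t_k\}$ by a set of mass $O(\epsilon)$. The functions $q(x,y)$, $q(x,W_t)$ and $q(M_t,y)$ are uniformly continuous and bounded away from zero. Therefore, as $\epsilon\to0$, uniformly in $k,x,y$,

$$\begin{aligned}\sum_{1\le i<k}u_i\,q(x_i,y)&\le q(M_{t_k}-M_0,y)+o(1),\\ \sum_{1\le i<k}w_i\,q(x,y_i)&\ge q(x,W_{t_k}-W_0)-o(1).\end{aligned} \tag{16}$$

In the same way, $\sum_{k\ge1}u_k\le1-|M_0|+o(1)$ and $\sum_{k\ge1}w_k\ge1-|W_0|-o(1)$.

Choose $x_0,y_0$ arbitrarily, and set $u_0=\theta|M_0|/2$ and $w_0=2|W_0|/\theta$. Then

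$$u_0\,q(x_0,y)\le q(M_0,y)-c|M_0|/2,\qquad w_0\,q(x,y_0)\ge q(x,W_0)+C|W_0|.$$

For small $\epsilon$ these margins absorb the errors in (16), and

$$w_k\sum_{i<k}u_i\,q(x_i,y_k)\le\Gamma_k\le u_k\sum_{i<k}w_i\,q(x_k,y_i).$$

So we have a staircase. For small $\epsilon$ it also satisfies $\sum_ku_k\le1\le\sum_kw_k$. Consequently

$$\theta|M_0|/2\le\bar p\le B'p^\gamma\le B'(2|W_0|/\theta)^\gamma.$$

By (12), inequality (3) holds with $B=4\theta^{-3}B'$. □

Thus no local search is worse, at the level of exponents, than gradient descent on a smooth function. To bound $\gamma^*(q)$ from above, it now suffices to exhibit long staircases.

## 4 The Price of Local Searches

We first show that every non-uniform proposal loses a power, and that Theorem 1 is sharp.

**THEOREM 3.** For every proposal $q$,

$$\theta\le\gamma^*(q)\le1-\frac{1-\theta}{48}. \tag{17}$$

In particular, $\gamma^*(q)=1$ only if $q\equiv1$. Moreover, given $\theta,p\in(0,1)$ and $\epsilon>0$, there are a smooth proposal with $\min q/\max q=\theta$, a smooth $V$ and $\tau,\delta>0$ such that, with the gradient flow as local search,

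$$|\pi(V>\delta)-p|\le\epsilon,\qquad\mu(V>\delta)\ge p^\theta-\epsilon.$$

*Proof.* The lower bound in (17) follows from (8). For the upper bound assume $\theta<1$, and let $\rho$ be the maximum of $q(x,y)/q(x',y)$. By symmetry $C/c\le\rho^2$. Choose $\xi_+,\xi_-,\eta_+$ with $q(\xi_+,\eta_+)=\rho\,q(\xi_-,\eta_+)$. Since both $q(\xi_\pm,\cdot)$ integrate to one, there is $\eta_-$ with $q(\xi_-,\eta_-)\ge q(\xi_+,\eta_-)$. Define $\kappa\in(0,1)$ by

$$\Big(\frac{1+\kappa}{1-\kappa}\Big)^2=\frac{q(\xi_+,\eta_+)\,q(\xi_-,\eta_-)}{q(\xi_+,\eta_-)\,q(\xi_-,\eta_+)}.$$

The right side is at least $\theta^{-1/2}$, so $\kappa\ge(1-\theta^{1/4})/2\ge(1-\theta)/8$. Positive $2\times2$ matrices with the same cross ratio differ by a scaling of rows and columns. Hence there are $f_\pm,g_\pm>0$ with

$$f_s\,q(\xi_s,\eta_{s'})\,g_{s'}=1+\kappa ss',\qquad s,s'=\pm1.$$

Let $s_k=(-1)^{\lfloor k/2\rfloor}$ and $b=4+3\kappa/2$, and set

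$$x_k=\xi_{s_{k-1}},\qquad y_k=\eta_{s_k},\qquad u_k=4^kf_{s_{k-1}},\qquad w_k=b^kg_{s_k}.$$

Condition (13) becomes

$$\sum_{l=1}^k4^{-l}(1+\kappa s_{k-l-1}s_k)\le\sum_{l=1}^kb^{-l}(1+\kappa s_{k-1}s_{k-l}).$$

Since $s_{k-2}s_k=-1$, it is enough that

$$\frac{1-\kappa}4+(1+\kappa)\sum_{l=2}^k4^{-l}\le\frac{1+\kappa}b+(1-\kappa)\sum_{l=2}^kb^{-l}.$$

As $b>4$, the worst case is $k=\infty$. There the left side is $(1-\kappa/2)/3$, while the right side is at least $1/(b-1)=1/[3(1+\kappa/2)]$. So (13) holds.

These staircases have $\bar p$ of order $4^{-n}$ and $p$ of order $b^{-n}$. Theorem 2 gives $\gamma^*(q)\le\log4/\log b$. Therefore

$$1-\gamma^*(q)\ge\frac{\log(1+3\kappa/8)}{\log b}\ge\kappa\,\frac{\log(11/8)}{\log(11/2)}\ge\frac\kappa6\ge\frac{1-\theta}{48}.$$

For the last assertion, now put $\kappa=(1-\theta)/(1+\theta)$. Take distinct interior points $x_k,y_k$, $0\le k\le n$. Choose smooth functions $\chi_k,\zeta_k$ with values in $[-1,1]$ and integral zero, all with disjoint supports, such that $\chi_k(x_k)=\zeta_k(y_k)=1$. Then

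$$q(x,y)=1+\kappa\sum_{i,j}\operatorname{sgn}(i-j)\,[\chi_i(x)\zeta_j(y)+\zeta_j(x)\chi_i(y)]$$

is a proposal with extreme values $1\pm\kappa$, and $q(x_i,y_j)=1+\kappa\operatorname{sgn}(i-j)$.

Let $a=p^{-1/n}-1$ and $u_0=w_0=1$. Define $w_k=a\sum_{i<k}w_i$ and $u_k=\theta a\sum_{i<k}u_i$. Equality holds in (13), and the staircase has the prescribed $p$. Also $\bar p=(1+\theta a)^{-n}\to p^\theta$ as $n\to\infty$. Now apply (14). □

The proposals in the last construction become more complicated as $n$ grows. For a proposal of bounded complexity, the exponent stays away from zero however small $\theta$ is.

We will build the remaining examples by one rule. Given any $x_k,y_k$ and $u_k>0$, put $w_0=1$ and $w_k=R_kw_{k-1}$, where

$$R_k=\frac{u_k\,q(x_k,y_{k-1})}{\sum_{i<k}u_i\,q(x_i,y_k)}. \tag{18}$$

The term $i=k-1$ on the right of (13) then equals the left side. We thus obtain a staircase with $p\le(R_1\cdots R_n)^{-1}$.

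**THEOREM 4.** Suppose that, for some $A\ge1$ and continuous functions $f_i>0$ and $g_i\ge0$,

$$\sum_{i=1}^Nf_i(x)g_i(y)\le q(x,y)\le A\sum_{i=1}^Nf_i(x)g_i(y). \tag{19}$$

Then $1/(2AN-1)$ is admissible for $q$. For each $N$, the infimum of $\gamma^*(q)$ over the proposals satisfying (19) with $A=1$ is exactly $1/(2N-1)$.

*Proof.* The function $Q_t=q(M_t,W_t)$ is positive and Lipschitz. Write $M(f)=\int f\,dM$. By (11) and (19), for almost every $t$,

$$Q_t'=q(M_t',W_t)+q(M_t,W_t')\le2q(M_t',W_t)\le2A\sum_iM_t'(f_i)W_t(g_i).$$

Since $M_t(f_i)W_t(g_i)\le Q_t$ for each $i$,

$$\frac{Q_t'}{Q_t}\le2A\sum_{i=1}^N\frac{M_t'(f_i)}{M_t(f_i)}.$$

Integrating over $[0,\delta]$ gives

$$\frac{\theta}{|M_0||W_0|}\le\frac{Q_\delta}{Q_0}\le\prod_{i=1}^N\Big(\frac{\max f_i}{|M_0|\min f_i}\Big)^{2A}.$$

Thus $|M_0|^{2AN-1}/|W_0|$ is bounded independently of $V,\phi,\tau,\delta$. The first assertion follows from (12).

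For $N=1$ the second assertion follows from the first, so let $N\ge2$. Take distinct interior points $z_1,\dots,z_N$, with indices read modulo $N$. Let $b_i$ be disjointly supported translates of one bump function, with $0\le b_i\le1=b_i(z_i)$. The functions $h_i=b_i+(1-\sum_jb_j)/N$ sum to one, have integral $1/N$, and satisfy $h_i(z_j)=1_{\{i=j\}}$. For large $L$ put $\eta=L^{1-N}$ and

$$q(x,y)=\eta+(1-\eta)N\sum_ih_i(x)h_i(y)=\sum_i[\eta+(1-\eta)Nh_i(x)]\,h_i(y).$$

This proposal satisfies (19) with $A=1$. It equals $\eta$ at pairs of distinct points $z_i,z_j$, and it has a common value $\rho\ge1$ at the pairs $(z_i,z_i)$.

Apply (18) with

$$y_k=z_{\lfloor k/2\rfloor},\qquad x_k=z_{\lfloor(k-1)/2\rfloor},\qquad u_k=L^{\lfloor(k-1)/2\rfloor}.$$

Let $j=\lfloor k/2\rfloor$. For $i<k$, the integer $\lfloor(i-1)/2\rfloor$ is at most $j-1$ and takes each value at most twice. Hence

$$\sum_{i<k}u_i\,q(x_i,y_k)\le2\rho\sum_{l\ge1}L^{j-lN}+2\eta\sum_{l\ge1}L^{j-l}\le8\rho L^{j-N}.$$

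Since $x_k=y_{k-1}$, we get $R_{2j}\ge L^{N-1}/8$ and $R_{2j+1}\ge L^N/8$. For $n=2j$, then, $p\le(64L^{1-2N})^j$, while $\bar p$ has order $L^{-j}$. By Theorem 2,

$$\gamma^*(q)\le\frac{\log L}{(2N-1)\log L-\log64}.$$

The right side tends to $1/(2N-1)$ as $L\to\infty$. □

A Gaussian proposal of width $\sigma$ is comparable to a mixture of about $\sigma^{-d}$ densities, even in its tails. This determines the order of its exponent.

**THEOREM 5.** Let $K$ be the torus, let $0<\sigma\le1$, and let

$$q_\sigma(x,y)=(2\pi\sigma^2)^{-d/2}\sum_{\ell\in\mathbb Z^d}e^{-|x-y+\ell|^2/2\sigma^2}.$$

There is a constant $C_d$, depending only on $d$, such that

$$\tfrac12(\sigma/12)^d\le\gamma^*(q_\sigma)\le C_d\,\sigma^d. \tag{20}$$

*Proof.* Let $J=\lceil1/\sigma\rceil$, so that $1\le J\sigma\le2$. For $x,y\in\Re^d$, with $z$ ranging over $J^{-1}\mathbb Z^d$,

$$\sum_ze^{-|x-z|^2/\sigma^2}e^{-|y-z|^2/\sigma^2}=e^{-|x-y|^2/2\sigma^2}\sum_ze^{-2|z-(x+y)/2|^2/\sigma^2}.$$

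The last sum is a product of $d$ one-dimensional sums. Each lies between $e^{-1/2}$ and $1+\sqrt{2\pi}$, and the ratio of these bounds is less than $6$.

Sum the identity over the integer translates of $y$. The left side becomes $\sum_zf_z(x)f_z(y)$, where $z$ now ranges over the $J^d$ grid points of the torus and $f_z(x)=\sum_\ell e^{-|x+\ell-z|^2/\sigma^2}$. After a constant rescaling, (19) holds with $A=6^d$ and $N=J^d\le(2/\sigma)^d$. Theorem 4 gives the lower bound.

For the upper bound, choose $\Lambda=\Lambda(d)$ such that $\sum_{\ell\in\mathbb Z^d\setminus\{0\}}e^{-\Lambda^2|\ell|^2/2}\le1/8$. We take $C_d=6(2\Lambda)^d$, and may assume $\Lambda\sigma\le1/2$, since otherwise the bound exceeds one. Now let $J=\lfloor1/(\Lambda\sigma)\rfloor\ge2$ and $N=J^d$. Enumerate the grid of spacing $1/J$ on the torus as $z_1,\dots,z_N$, with indices modulo $N$. With $\rho=q_\sigma(x,x)$, the choice of $\Lambda$ gives

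$$\sum_{j\ne i}q_\sigma(z_j,z_i)\le\rho/8.$$

Apply (18) with $y_k=z_k$, $x_k=z_{k-1}$ and $u_k=a^k$, where $a^{N-1}=8$. Summing over successive periods,

$$\frac{\rho}{R_k}\le\sum_{l\ge1}a^{-l}q_\sigma(z_{k-l-1},z_k)\le\frac{a^{-(N-1)}\rho+\rho/8}{1-a^{-N}}\le\frac\rho2.$$

Thus $p\le2^{-n}$, while $\bar p$ has order $a^{-n}$. By Theorem 2,

$$\gamma^*(q_\sigma)\le\frac{\log a}{\log2}=\frac3{N-1}\le6(2\Lambda\sigma)^d.\qquad\square$$

These losses concern the current state at equilibrium, not the best value visited. They are also worst-case losses: the number of wells in the examples grows as the failure probability decreases.

For fixed $V$ and $\delta$, the loss is not visible on the exponential scale as $\tau\to0$. Indeed, $|W_t^+|/|W_t^-|\to0$ for each $t<\delta$. By (10), $\tau\frac{d}{dt}\log|M_t|=|M_t^-|/|M_t|\to1$, and bounded convergence gives $\mu(V>\delta)\le|M_0|=e^{-(\delta+o(1))/\tau}$.

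What fails for non-uniform proposals is therefore the guarantee that holds simultaneously for all objectives and temperatures. Our examples need $d\ge2$ to lay out disjoint wells, and we leave open the exponent of a fixed proposal under gradient descent in dimension one.
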